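# Root-n estimation of the central mean subspace under a logarithmic Fourier condition on the predictors

Claude

*Autonomous unpublished manuscript*

We study estimation of the central mean subspace when the link function is only measurable and the response has only a second moment. The predictors are divided into a continuous block and a remaining block, which may be discrete. The first block has an unknown positive conditional density. We assume that the reciprocal of this density, damped by a fixed weight, has a Fourier transform integrable against $\{\log(e+\|\mathbf s\|)\}^\gamma$, where $0<\gamma\le1/2$. For an identifiable subspace of known dimension, we obtain the rate $n^{-\gamma}$ under a factorization condition, which is automatic when the continuous block enters the indices with full rank. With an empty continuous block, this gives a root-n estimator under the independence condition of Zhang, Liu, Wu and Fang (2019), whose own estimator can be inconsistent under that condition. When all predictors are continuous with known convex support, an eigenvector estimator attains the rate uniformly, given norm bounds and an eigenvalue gap, and also selects the structural dimension. A matching lower bound shows that $\gamma=1/2$ is the exact threshold for root-n estimation on this scale, for any fixed numbers of predictors and indices.

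**Keywords and phrases:** Central mean subspace, Discrete predictors, Martingale difference divergence, Minimax rate, Sufficient dimension reduction.

## 1. INTRODUCTION

Let $Y$ be a response and $\mathbf X\in\mathbb R^p$ a predictor vector. Sufficient dimension reduction for the mean (Cook and Li [4]) looks for a matrix $\mathbf B$ with few columns such that

$$E\{Y|\mathbf X\}=E\{Y|\mathbf B^T\mathbf X\}.\tag{1}$$

The smallest column space $\mathcal S(\mathbf B)$ with this property is the central mean subspace (CMS). We denote it by $\mathcal S_0=\mathcal S(\mathbf B_0)$ and its dimension by $d_0$, and write $m(\mathbf x)=E\{Y|\mathbf X=\mathbf x\}=g(\mathbf B_0^T\mathbf x)$. Throughout, $1\le d_0<p$ are fixed.

One group of methods relies on a smooth link $g$. It includes minimum average variance estimation (Xia et al. [19]), structural adaptation, which is root-n consistent for $d_0\le4$ (Dalalyan et al. [5]), and semiparametric estimating equations (Ma and Zhu [10]). Horowitz and Härdle [7] treat discrete predictors in single-index models.

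A second group relies on the law of $\mathbf X$. The moment methods in [4] need the linearity condition and may miss directions. The Fourier method of Zhu and Zeng [24] recovers all directions for normal predictors. Yuan et al. [21] obtain the root-n rate for every $d_0$ and a wide class of designs, but with a known density. Methods that estimate the density by kernels (Newey and Ruud [11], Zeng and Zhu [22], Delyon and Portier [6]) ask for a number of derivatives that grows with $p$. The recent bounds of Tian [17] inherit the rate of a preliminary score estimator.

Following Sheng and Yin [16], Zhang et al. [23] proposed to maximize the martingale difference divergence (MDD). Their Theorem 1 asserts root-n consistency for an arbitrary link, with discrete predictors allowed, under second moments and the condition

$$\mathbf B_0^T\mathbf X\perp\!\!\!\perp\mathbf A_0^T\mathbf X.\tag{2}$$

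Here $\mathbf A_0$ is a basis of the orthogonal complement of $\mathcal S_0$ in the inner product given by $\mathrm{Cov}(\mathbf X)$. Condition (2) is stronger than linearity, and it fails in two of the three main simulation designs of [23]. Moreover, the MDD maximizer can be inconsistent even when (2) holds (Proposition 1).

This paper proves the root-n rate, for a different estimator, under strictly weaker conditions. Independence is required only after a chosen block of continuous predictors has been given Lebesgue measure in place of its conditional law. The requirement disappears if that block enters the indices with full rank. In exchange, the unknown conditional density of the block must satisfy a Fourier integrability condition with weight $\sqrt{\log}$. This condition does not imply Hölder continuity of any order, and we show that the power of the logarithm cannot be lowered. We know of no earlier root-n result for the CMS under such a condition. The methods of the first group are complementary to ours, since they constrain the link.

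Several ideas are borrowed. Fourier integrability as a substitute for smoothness goes back to Barron [1], and Bradic et al. [2] study linear functionals under the related assumption of approximate sparsity. Kim et al. [8] observed that a fit whose residuals are nearly orthogonal to a class of density ratios can be transferred to other populations. We construct such a fit by defensive forecasting (Vovk et al. [18]) followed by averaging; see Perdomo and Recht [12]. The recursion uses a quadratic factor like that of Catoni [3] and mixes learning rates as in Koolen and van Erven [9]. The lower bound perturbs the design and the regression together, as in Ritov and Bickel [13] and Robins et al. [14].

Section 2 gives the estimator and the main theorem. Section 3 treats continuous predictors and the structural dimension, and Section 4 gives the lower bounds. Sections 5 and 6 contain examples and conclusions. Proofs are in the Appendix.

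## 2. METHODOLOGY

We write $\mathrm{dist}(\mathcal S,\mathcal S')$ for the Frobenius distance between the orthogonal projections onto two subspaces. The law of $\mathbf X$ is $P_X$, and $\|\cdot\|_2$ is the norm of $L^2(P_X)$.

### 2.1 MDD and its maximizer

For $\mathbf U\in\mathbb R^d$, Shao and Zhang [15] define

$$\mathrm{MDD}(Y|\mathbf U)^2=\frac1{c_d}\int\frac{|E\{(Y-EY)e^{i\mathbf s^T\mathbf U}\}|^2}{\|\mathbf s\|^{d+1}}\,d\mathbf s,\qquad c_d=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}.$$

The estimator of [23] maximizes the U-statistic version of $\mathrm{MDD}(Y|\mathbf B^T\mathbf X)^2$ subject to $\mathbf B^T\hat\Sigma\mathbf B=\mathbf I_{d_0}$, where $\hat\Sigma$ is the sample covariance matrix.

**Proposition 1.** *Let $\mathbf X\sim N(\mathbf 0,\mathbf I_3)$ and $Y=X_1X_2^2$, so that $d_0=2$ and (2) holds. Then this estimator is inconsistent.*

The proof of Proposition 1 in [23] enlarges a norm inside an expectation, although the factor multiplying the norm has no fixed sign. We keep the Fourier moments that define the MDD, but apply them to the residuals of a fit.

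### 2.2 Conditions on the predictors

Let $0<\gamma\le1/2$ and $\ell(\mathbf s)=\log(e+\|\mathbf s\|)$. Put $\mathcal Fr(\mathbf s)=(2\pi)^{-p}\int r(\mathbf x)e^{-i\mathbf s^T\mathbf x}d\mathbf x$. Let $\mathcal A_\gamma$ be the Banach space of continuous functions $r$ on $\mathbb R^p$ with

$$|r|_\gamma=\int|r|+\int\ell^\gamma|\mathcal Fr|<\infty .$$

Write $\mathbf X=(\mathbf C^T,\mathbf R^T)^T$, where $\mathbf C$ consists of $q$ continuous predictors chosen by the user, $0\le q\le p$. Let $Q$ be the product of Lebesgue measure on $\mathbb R^q$ and the law of $\mathbf R$. Fix a positive Schwartz function $w$, such as $w(\mathbf x)=\exp(-\|\mathbf x\|^4)$. We assume the following.

**(C1)** $EY^2<\infty$, $\mathbf X$ is not concentrated on an affine hyperplane, and $\mathcal S_0$ is the only subspace of dimension at most $d_0$ that satisfies (1).

**(C2)** $\mathbf C$ has a positive conditional density $f$ given $\mathbf R$, so that $dP_X=f\,dQ$. The function $w/f$ agrees $Q$-almost everywhere with an element of $\mathcal A_\gamma$. If $q=0$, we set $f=1$.

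**(C3)** For some $\mathbf A_0$ with $(\mathbf B_0,\mathbf A_0)$ invertible, the image of $Q$ under $\mathbf x\mapsto(\mathbf B_0^T\mathbf x,\mathbf A_0^T\mathbf x)$ is a product of two Radon measures.

The uniqueness in (C1) holds whenever the CMS exists in the sense of [4]. No moment of $\mathbf X$ is assumed.

**Proposition 2.**

*(i) If $q=0$, then (C2) holds with $\gamma=1/2$, and (2) implies (C3).*

*(ii) If the first $q$ rows of $\mathbf B_0$ have rank $d_0$, then (C3) holds for every law of $\mathbf R$. Suppose also that $f>0$, that $\mathbf X$ is not concentrated on an affine hyperplane, and that $g(\cdot+\mathbf u)=g$ almost everywhere only for $\mathbf u=\mathbf 0$. Then the uniqueness in (C1) holds.*

*(iii) Let $w(\mathbf x)=\exp(-\|\mathbf x\|^4)$ and $1/f(\mathbf x)=\prod_{j=1}^J\rho_j(\mathbf a_j^T\mathbf x)$. Suppose that, for some $\alpha\in(1/2,1]$ and $K<\infty$, each $\rho_j$ has $\alpha$-Hölder norm at most $K\exp(Kt^3)$ on $[-t,t]$ for all $t>0$. Then (C2) holds with $\gamma=1/2$.*

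### 2.3 A fit with small Fourier residuals

Let $\omega$ be the probability density proportional to $(e+\|\mathbf s\|)^{-p-1}$. For $t=(\mathbf s,z)$ with $z\in\{1,-1,i,-i\}$, put

$$e_t(\mathbf x)=\mathrm{Re}(ze^{i\mathbf s^T\mathbf x}),\qquad\eta_t=\{\ell(\mathbf s)/n\}^{1/2}.$$

Let $\Pi$ be the law of $t$ when $\mathbf s\sim\omega$ and $z$ is independent and uniform. Given independent copies $(\mathbf X_k,Y_k)$ of $(\mathbf X,Y)$ and a number $\sigma^2$, start from $W_0=1$. For $k=1,\dots,n$, set

$$V_k(t)=e^{-\sigma^2\eta_t^2}W_{k-1}(t),\qquad g_k(\mathbf x)=\frac{\int V_k(t)\eta_te_t(\mathbf x)\,d\Pi(t)}{2\int V_k(t)\eta_t^2\,d\Pi(t)},$$

$$\xi_k(t)=\eta_t\{Y_k-g_k(\mathbf X_k)\}e_t(\mathbf X_k),\qquad W_k=V_k(1+\xi_k+\xi_k^2).$$

The fit is $\hat m=n^{-1}\sum_{k=1}^ng_k$.

**Proposition 3.** *Let $\max(1,EY^2)\le\sigma^2\le n$. For any law of $\mathbf X$, there is a random variable $\Xi_n\ge\|\hat m\|_2^2$ with $E\Xi_n\le K_p\sigma^2$ such that*

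$$\Big|\int(\hat m-m)\,r\,dP_X\Big|\le\Xi_n\,n^{-\gamma}|r|_\gamma\tag{3}$$

*for all $0<\gamma\le1/2$ and all $r\in\mathcal A_\gamma$. The constant $K_p$ depends only on $p$.*

We do not need $\hat m$ to be close to $m$ in $L^2$. Taking for $r$ a test function divided by $f$, we see from (3) that $\hat m$ can replace $m$ in integrals against $Q$. The density is never estimated.

### 2.4 Estimating the central mean subspace

For convenience, let the sample size be $3n$. One third of the sample is used to set $\sigma^2$ equal to one plus the mean of the squared responses. Another third gives $\hat m$. The last third gives $Q_n$, the product of Lebesgue measure and the empirical law of $\mathbf R$.

Let $\theta=(\mathbf B,\mathbf A)$ be an invertible $p\times p$ matrix, where $\mathbf B$ has $d_0$ columns. For real test functions $a\in C_c^\infty(\mathbb R^{d_0})$ and $b\in C_c^\infty(\mathbb R^{p-d_0})$, put

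$$\chi^\theta_{a,b}(\mathbf x)=a(\mathbf B^T\mathbf x)b(\mathbf A^T\mathbf x),\qquad T_h^\theta(a,b)=\int m^h\chi^\theta_{a,b}\,dQ,\quad h=0,1,$$

with $m^0=1$. For $\kappa=(h,a,a',b,b')$, define

$$F_\kappa(\theta)=T_h^\theta(a,b)T_0^\theta(a',b')-T_h^\theta(a,b')T_0^\theta(a',b).\tag{4}$$

In each of the two spaces, fix a countable family such that every test function is a $C^1$ limit of members with supports in a common compact set. Polynomials with rational coefficients times a sequence of cutoffs will do. Number the resulting tuples $\kappa=1,2,\dots$.

Let $[r]$ be the sum of the $L^1$ norms of the partial derivatives of $r$ of orders $0,\dots,p+1$. Let $\Theta_j=\{\theta:\|\theta\|\le j,\ \|\theta^{-1}\|\le j\}$, in operator norm. Let $c_{j\kappa}$ be one plus the supremum of $[\chi/w]$ over $\theta\in\Theta_j$ and the four functions $\chi$ occurring in (4). These numbers do not depend on the law of the data. Our criterion is

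$$D_j(\theta)=\sum_{\kappa\ge1}2^{-\kappa}c_{j\kappa}^{-2}|F_\kappa(\theta)|,\qquad\theta\in\Theta_j.$$

**Proposition 4.** *Under (C1)–(C3), each $D_j$ is continuous, and $D_j$ has a zero for all large $j$. For each $j$ there is $K_j<\infty$ such that*

$$\mathrm{dist}(\mathcal S(\mathbf B),\mathcal S_0)\le K_jD_j(\theta)\quad\text{for all }\theta\in\Theta_j.$$

Define $\hat T_h^\theta$ and $\hat D_j$ by substituting $(\hat m,Q_n)$ for $(m,Q)$. Let $\hat\jmath$ be the smallest $j\le n$ with $\min_{\Theta_j}\hat D_j\le1/\log n$, or $1$ if there is none. Let $(\hat{\mathbf B}_n,\hat{\mathbf A}_n)$ be a measurable minimizer of $\hat D_{\hat\jmath}$ over $\Theta_{\hat\jmath}$. This estimator does not use $\gamma$.

**Theorem 1.** *If (C1)–(C3) hold and $d_0$ is known, then*

$$\mathrm{dist}(\mathcal S(\hat{\mathbf B}_n),\mathcal S_0)=O_p(n^{-\gamma}).$$

*In particular, under (C1) the rate is $n^{-1/2}$ in each of the following cases:*

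*(a) $q=0$ and (2) holds;*

*(b) (C2) holds with $\gamma=1/2$, and the first $q$ rows of $\mathbf B_0$ have rank $d_0$.*

Case (a) is the setting of [23]. Case (b) needs neither independence nor linearity. The loss in [23] is $\|\hat{\mathbf B}_n\hat{\mathbf B}_n^T-\mathbf B_0\mathbf B_0^T\|_F$, for bases normalized by the sample and population covariance matrices. The normalized product is a smooth function of the subspace and the covariance matrix. That loss therefore obeys the same bound whenever $\hat\Sigma$ is root-n consistent.

## 3. CONTINUOUS PREDICTORS AND THE STRUCTURAL DIMENSION

When $q=p$, no minimization is needed and the support may be bounded. Let $\Omega\subseteq\mathbb R^p$ be a known open convex set. In this section, the density $f$ of $\mathbf X$ and the Schwartz function $w$ are positive on $\Omega$ and zero elsewhere, and we put $w/f=0$ outside $\Omega$. With $\varphi$ the standard normal density on $\mathbb R^p$, define

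$$\boldsymbol\beta(\mathbf s)=\int m(\mathbf x)\nabla\{w(\mathbf x)^2e^{i\mathbf s^T\mathbf x}\}\,d\mathbf x,\qquad\mathbf M=\mathrm{Re}\int\boldsymbol\beta(\mathbf s)\boldsymbol\beta(\mathbf s)^H\varphi(\mathbf s)\,d\mathbf s .$$

This is a candidate matrix of the type used in [21, 22, 24]. For $\tau\ge1$, let $\mathcal P_\gamma(\tau)$ be the class of such laws with

$$EY^2\le\tau,\qquad|w/f|_\gamma\le\tau,\qquad\mathrm{rank}\,\mathbf M=d_0,\qquad\lambda_{d_0}(\mathbf M)\ge1/\tau,$$

where $\lambda_{d_0}$ is the $d_0$th largest eigenvalue.

Compute $\hat m$ from $n$ observations with $\sigma^2=\tau$, and substitute it for $m$ to obtain $\hat{\boldsymbol\beta}$ and $\hat{\mathbf M}$. Let $\tilde{\mathcal S}_n$ be spanned by $d_0$ leading eigenvectors of $\hat{\mathbf M}$. Let $\hat d$ be the number of eigenvalues of $\hat{\mathbf M}$ above $1/\log n$.

**Theorem 2.** *For every law in $\mathcal P_\gamma(\tau)$, the CMS exists and equals $\mathcal S(\mathbf M)$. There is $K=K(p,w,\tau)$ such that, for all large $n$,*

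$$\sup_{\mathcal P_\gamma(\tau)}E\,\mathrm{dist}(\tilde{\mathcal S}_n,\mathcal S_0)\le Kn^{-\gamma},\qquad\sup_{\mathcal P_\gamma(\tau)}P\{\hat d\ne d_0\}\le Kn^{-\gamma}\log n.$$

## 4. LOWER BOUNDS

Take $\Omega=\mathbb R^p$ and $w(\mathbf x)=\exp(-\|\mathbf x\|^4)$. The laws in $\mathcal P_\gamma(\tau)$ then satisfy (C1)–(C3) with $q=p$, so the next result applies to both Theorem 1 and Theorem 2.

**Theorem 3.** *Let $1\le d_0<p$ and $0<\gamma\le1/2$, and let $\tau$ be sufficiently large.*

*(i) There is $c>0$ such that, for all large $n$, every estimator $\hat{\mathcal S}_n$ based on $n$ observations satisfies*

$$\sup_{\mathcal P_\gamma(\tau)}E\,\mathrm{dist}(\hat{\mathcal S}_n,\mathcal S_0)\ge cn^{-\gamma}.$$

*(ii) For every sequence of estimators and every $\gamma'>\gamma$, there is a single law in $\mathcal P_\gamma(\tau)$ under which*

$$P\{\mathrm{dist}(\hat{\mathcal S}_n,\mathcal S_0)\ge n^{-\gamma'}\}\ge1/4\quad\text{for infinitely many }n.$$

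Thus the minimax rate over $\mathcal P_\gamma(\tau)$ is exactly $n^{-\gamma}$. For $\gamma<1/2$, no estimator is root-n consistent at every law of the class, even with constants that depend on the law.

## 5. EXAMPLES

We take $w(\mathbf x)=\exp(-\|\mathbf x\|^4)$.

**Example 1.** In Designs (A)–(C) of [23], the ten predictors are independent. The indices are $U_1=(X_1+\dots+X_4)/2$ and $U_2=(X_7+\dots+X_{10})/2$.

In Design (B), $X_4$ is exponential. Then $X_1-X_4$ is uncorrelated with both indices, but $\mathrm{Cov}(X_1-X_4,U_1^2)=-1/2$. In Design (C), $X_3$ is Poisson, and $X_1-X_3$ gives $-1/4$ in the same way. So both (2) and linearity fail in these two designs.

In all three designs, $\mathbf C=(X_1,X_7)^T$ is standard normal and independent of the other predictors. The links in Examples 1–3 of [23] are

$$\frac{u_1^2}{3+(2+u_2)^2},\qquad u_1,\qquad\frac{\log|u_1|+\mathrm{sign}(u_2)}2 .$$

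None has a nonzero period. Proposition 2 and Theorem 1(b) give the root-n rate in all nine settings.

**Example 2.** Let $\mathbf X$ be an unknown invertible linear transformation of independent variables with unknown positive densities. Suppose that the reciprocals of these densities satisfy the bound in Proposition 2(iii). Under (C1), the root-n rate follows from any Hölder exponent above $1/2$, whatever $p$, $d_0$ and the position of $\mathcal S_0$. The transformation need not be estimated.

**Example 3.** Let $q=p$, and let $f$ be proportional to $\varphi(\mathbf x)/\{3+\sum_{j\ge1}j^{-2}\cos(2^jx_1)\}$. This density is not locally Hölder continuous of any order. Since $\sum j^{-2}j^{1/2}<\infty$, it satisfies (C2) with $\gamma=1/2$, by (A.1) below.

## 6. CONCLUSIONS

The independence condition in [23] can be weakened to (C2)–(C3) while keeping an arbitrary link, discrete predictors and, for $\gamma=1/2$, the root-n rate. On the scale $\mathcal A_\gamma$ this threshold is exact. Our results concern rates in fixed dimension. The estimator of Theorem 1 requires a global minimization and a known $d_0$, and we have not studied computation or limit distributions.

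## APPENDIX

The letter $K$ denotes constants that do not depend on $n$. Since $\ell(\mathbf s+\mathbf s')\le2\ell(\mathbf s)\ell(\mathbf s')$, we have

$$|rr'|_\gamma\le2|r|_\gamma|r'|_\gamma,\qquad|re^{i\mathbf s^T\cdot}|_\gamma\le2\ell(\mathbf s)^\gamma|r|_\gamma.\tag{A.1}$$

For smooth $r$, integration by parts gives

$$|\mathcal Fr|\le K[r]\,\omega,\qquad\sup|r|\le|r|_\gamma\le K[r].\tag{A.2}$$

**Proof of Proposition 1.** For $0\le\lambda\le1$, let $\mathbf U_\lambda=(X_1,\lambda X_2+\sqrt{1-\lambda^2}X_3)^T$. Then $EY=0$ and

$$E\{Ye^{i\mathbf s^T\mathbf U_\lambda}\}=is_1(1-\lambda^2s_2^2)e^{-\|\mathbf s\|^2/2}.$$

In polar coordinates, the integrals of $s_1^2s_2^2$ and $s_1^2s_2^4$ against $e^{-\|\mathbf s\|^2}\|\mathbf s\|^{-3}$ are $\pi^{3/2}/16$ and $3\pi^{3/2}/64$. As $c_2=2\pi$,

$$\mathrm{MDD}(Y|\mathbf U_\lambda)^2=\mathrm{MDD}(Y|\mathbf U_0)^2-\frac{\sqrt\pi}{128}(8\lambda^2-3\lambda^4).$$

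This is strictly decreasing in $\lambda$. The CMS corresponds to $\lambda=1$, so it is not even a local maximizer.

The sample criterion is a U-statistic whose kernel is Lipschitz in $\mathbf B$ with an integrable constant. It therefore converges uniformly on bounded sets. Since also $\hat\Sigma\to\mathbf I_3$, the estimated subspace lies outside a fixed neighborhood of $\mathcal S_0$ with probability tending to one. □

**Proof of Proposition 2.** (i) Here $Q=P_X$ and $w/f=w$, so (A.2) applies.

(ii) Write $\mathbf B_0^T\mathbf x=\boldsymbol\Gamma^T\mathbf c+\boldsymbol\Lambda^T\mathbf r$. Take $\mathbf A_0^T\mathbf x=(\boldsymbol\Gamma_\perp^T\mathbf c,\mathbf r)$, where $\boldsymbol\Gamma_\perp$ is a basis of $\mathcal S(\boldsymbol\Gamma)^\perp$. Translation invariance of Lebesgue measure gives (C3).

Suppose that also $m=g'(\boldsymbol\Gamma'^T\mathbf c+\boldsymbol\Lambda'^T\mathbf r)$, $Q$-almost everywhere, with at most $d_0$ indices. If $\boldsymbol\Gamma'^T\mathbf v=\mathbf 0$, then $\boldsymbol\Gamma^T\mathbf v$ is a period of $g$ and hence is zero. Thus $\mathcal S(\boldsymbol\Gamma)\subseteq\mathcal S(\boldsymbol\Gamma')$, and after a change of basis $\boldsymbol\Gamma'=\boldsymbol\Gamma$. Then $g'=g(\cdot+(\boldsymbol\Lambda-\boldsymbol\Lambda')^T\mathbf r)$ almost everywhere, for almost every value $\mathbf r$ of $\mathbf R$. So $(\boldsymbol\Lambda-\boldsymbol\Lambda')^T\mathbf R$ is constant, which forces $\boldsymbol\Lambda'=\boldsymbol\Lambda$.

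(iii) Take a smooth, compactly supported partition of unity $\zeta_{\mathbf k}=\zeta(\cdot-\mathbf k)$, $\mathbf k\in\mathbb Z^p$. On the support of $\zeta_{\mathbf k}$, we may replace $\rho_j$ by a function $\rho_{j\mathbf k}$ supported in an interval of fixed length, with Hölder norm at most $K\exp(K\|\mathbf k\|^3)$. Its $L^2$-Sobolev norm of any fixed order in $(1/2,\alpha)$ obeys a bound of the same form. By the Cauchy–Schwarz inequality, so does $\int\ell(t\mathbf a_j)^{1/2}|\mathcal F\rho_{j\mathbf k}(t)|dt$. Now (A.1) and (A.2) give

$$|\zeta_{\mathbf k}w/f|_{1/2}\le K\exp(K\|\mathbf k\|^3)[\zeta_{\mathbf k}w],$$

which is summable over $\mathbf k$. □

**Proof of Proposition 3.** Constants in this proof depend only on $p$. Let $E_{k-1}$ denote expectation given the first $k-1$ observations, and put

$$a_k=\int V_k\,d\Pi,\quad b_k=\int V_k\eta_t^2\,d\Pi,\quad\Phi_k=\int W_k\,d\Pi,\quad S=\frac1n\sum_{k=1}^n\|g_k\|_2^2.$$

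For given data, the weights are positive and bounded in $t$, so these integrals are finite. Since $\eta_t^2\ge1/n$, we have $a_k\le nb_k$ and $|g_k|\le\sqrt n/2$.

*Step 1: the size of the fit.* Write $g_k$ for $g_k(\mathbf X_k)$ in the next display. The definition of $g_k$ and $|e_t|\le1$ give

$$\Phi_k\le a_k+2b_kg_k(Y_k-g_k)+b_k(Y_k-g_k)^2=a_k+b_k(Y_k^2-g_k^2).$$

We have $a_k+\sigma^2b_k\le\Phi_{k-1}$, because $(1+x)e^{-x}\le1$. We also have $a_k+\sigma^2b_k\le2nb_k$. Hence

$$E_{k-1}\Phi_k\le a_k+\sigma^2b_k-b_k\|g_k\|_2^2\le\Phi_{k-1}\exp\{-\|g_k\|_2^2/(2n)\}.$$

The function $g_k$ is determined by the first $k-1$ observations, so $E\{\Phi_ne^{S/2}\}\le1$.

Next, note that

$$(1+\xi+\xi^2)(1-\xi+\xi^2)\ge1.\tag{A.3}$$

This gives $W_n(\mathbf s,z)W_n(\mathbf s,-z)\ge e^{-2\sigma^2\ell(\mathbf s)}$. By the arithmetic–geometric mean inequality and Jensen's inequality,

$$\Phi_n\ge\int e^{-\sigma^2\ell}\omega\ge e^{-K\sigma^2}.$$

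Thus $Ee^{S/2}\le e^{K\sigma^2}$ and $ES\le K\sigma^2$. By convexity, $\|\hat m\|_2^2\le S$.

*Step 2: the residuals.* Put $\epsilon(\mathbf s)=\int(m-\hat m)e^{i\mathbf s^T\mathbf x}dP_X$ and

$$W'(t)=\prod_{k=1}^n(1-\xi_k+\xi_k^2)\exp(E_{k-1}\xi_k-E_{k-1}\xi_k^2).$$

Each factor has conditional mean at most one, so $EW'(t)\le1$. Furthermore,

$$\sum_kE_{k-1}\xi_k=\sqrt{n\ell(\mathbf s)}\,\mathrm{Re}\{z\epsilon(\mathbf s)\},\qquad\sum_kE_{k-1}\xi_k^2\le2(\sigma^2+S)\ell(\mathbf s).$$

Let $G(\mathbf s)=\sum_z(W_n+W')(\mathbf s,z)$. Then $E\int G\omega\le8$ and $W_nW'\le G^2$. By (A.3),

$$\sqrt{n\ell}\,\mathrm{Re}(z\epsilon)\le(3\sigma^2+2S)\ell+2\log G.$$

Now $\log G\le G\omega+\log(1/\omega)\le G\omega+K\ell$. Maximizing over $z$ gives

$$|\epsilon|\le Kn^{-1/2}\{(\sigma^2+S)\ell^{1/2}+G\omega\}.$$

We also have $|\epsilon|\le\sigma+S^{1/2}\le2(\sigma^2+S)$. Since $\min(1,x^{1/2})\le x^\gamma$, the two bounds imply

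$$|\epsilon|\le Kn^{-\gamma}\{(\sigma^2+S)\ell^\gamma+G\omega\}.$$

By Fourier inversion, the left side of (3) is at most $\int|\mathcal Fr||\epsilon|$. Using $\sup|\mathcal Fr|\le\int|r|$, we obtain (3) with $\Xi_n=K(\sigma^2+S+\int G\omega)$. □

**Proof of Proposition 4.** By (C2), $P_X$ and $Q$ have the same null sets, and

$$\int(1+|m|)w\,dQ=\int(1+|m|)(w/f)\,dP_X<\infty .$$

Hence $|T_h^\theta(a,b)|\le K[\chi^\theta_{a,b}/w]$, and $T_h^\theta(a,b)$ is smooth in $\theta$. The series for $D_j$ converges uniformly, so $D_j$ is continuous. Below, $\mu(a)$ means $\int a\,d\mu$.

*Step 1: the zeros.* By (1) and (C3), all $F_\kappa$ vanish at $(\mathbf B_0,\mathbf A_0)$.

Conversely, suppose that they all vanish at $\theta^*=(\mathbf B^*,\mathbf A^*)$. By approximation, (4) vanishes there for all test functions. Use the coordinates $\mathbf u=\mathbf B^{*T}\mathbf x$ and $\mathbf v=\mathbf A^{*T}\mathbf x$. Choose $a',b'\ge0$ with $T_0^{\theta^*}(a',b')=1$, and define Radon measures by

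$$\mu_h(a)=T_h^{\theta^*}(a,b'),\qquad\nu(b)=T_0^{\theta^*}(a',b).$$

Then (4) says that $m^hQ=\mu_h\otimes\nu$. The signed measure $\mu_1$ is absolutely continuous with respect to $\mu_0$, so $m=(d\mu_1/d\mu_0)(\mathbf u)$ almost everywhere. By (C1), $\mathcal S(\mathbf B^*)=\mathcal S_0$.

*Step 2: nearby zeros.* Parametrize a neighborhood of $\theta^*$ by

$$\mathbf B^T\mathbf x=\mathbf L_1(\mathbf u+\mathbf H_1\mathbf v),\qquad\mathbf A^T\mathbf x=\mathbf L_2(\mathbf v+\mathbf H_2\mathbf u),$$

with $\mathbf L_1,\mathbf L_2$ near the identity and $\mathbf H_1,\mathbf H_2$ near zero.

Let $\mathcal N$ be the linear space of vectors $\mathbf k$ for which the distributional derivative $\partial_{\mathbf k}\nu$ is a constant multiple of $\nu$. Translation by such a vector multiplies $\nu$ by a constant. Let $\mathcal E$ be the affine space of parameters for which $\mathbf H_1=\mathbf 0$ and all columns of $\mathbf H_2$ lie in $\mathcal N$. On $\mathcal E$, the quantity $T_h^\theta(a,b)$ is a functional of $(h,a)$ times $\nu(b\circ\mathbf L_2)$. Hence every $F_\kappa$ vanishes on $\mathcal E$ near $\theta^*$.

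*Step 3: the derivative.* We show that a direction along which all $F_\kappa$ have zero derivative at $\theta^*$ is parallel to $\mathcal E$. By Step 2, its $\mathbf L$ components can be ignored. Call the other components $(\mathbf H_1,\mathbf H_2)$, and denote the derivative by a dot. By $C^1$ approximation, the derivative of (4) vanishes for all test functions.

Keep $a',b'$ from Step 1, and take any $b$ with $\nu(b)=0$. Differentiating (4) gives

$$\dot T_h(a,b)=c\,\mu_h(a),\qquad c=\dot T_0(a',b),$$

for all $a$ and for $h=0,1$. Put $\mathbf k=\mathbf H_1\nu(b\mathbf v)$ and $\mathbf l=\mathbf H_2^T\nu(\nabla b)$. Then $\dot T_h(a,b)=\mu_h(\mathbf k^T\nabla a)+\mu_h(a\,\mathbf l^T\mathbf u)$. Therefore, as distributions,

$$\partial_{\mathbf k}\mu_h=(\mathbf l^T\mathbf u-c)\mu_h,\qquad h=0,1.\tag{A.4}$$

Suppose that $\mathbf k\ne\mathbf 0$. Choose a polynomial $\psi$ with $\partial_{\mathbf k}\psi=\mathbf l^T\mathbf u-c$. By (A.4), both measures $e^{-\psi}\mu_h$ are invariant under translations along $\mathbf k$. Each is thus the product of Lebesgue measure along $\mathbf k$ and a measure on $\mathbf k^\perp$. It follows that $d\mu_1/d\mu_0$ depends only on the projection of $\mathbf u$ onto $\mathbf k^\perp$. Then (1) holds with $d_0-1$ indices, contrary to (C1).

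So $\mathbf H_1\nu(b\mathbf v)=\mathbf 0$ whenever $\nu(b)=0$. This means that $\mathbf H_1\mathbf v$ is constant $\nu$-almost everywhere. As $\mathbf X$ lies on no affine hyperplane, $\mathbf H_1=\mathbf 0$.

Now (A.4) says that $\mathbf l^T\mathbf u=c$ holds $\mu_0$-almost everywhere, so $\mathbf l=\mathbf 0$. Thus $\mathbf H_2^T\nu(\nabla b)=\mathbf 0$ whenever $\nu(b)=0$. The columns of $\mathbf H_2$ therefore lie in $\mathcal N$, as required.

*Step 4: the inequality.* The parameter space has finite dimension. By Step 3, there is $N$ such that the derivative of $\mathbf F=(F_1,\dots,F_N)$ at $\theta^*$ is injective on the directions orthogonal to $\mathcal E$. The map $\mathbf F$ is $C^1$ and vanishes on $\mathcal E$. Comparing a point with its projection onto $\mathcal E$, we get $\|\mathbf H_1\|\le K\|\mathbf F(\theta)\|$ near $\theta^*$.

Since $\mathcal S(\mathbf B)=\mathcal S(\mathbf B^*+\mathbf A^*\mathbf H_1^T)$, the asserted inequality holds near every zero of $D_j$. Finitely many such open neighborhoods cover the compact zero set. On the rest of $\Theta_j$, $D_j$ is bounded away from zero and the distance is bounded. □

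**Proof of Theorem 1.** We have $\sigma^2\to1+EY^2$ in probability. Conditioning on $\sigma^2$ in Proposition 3, we obtain (3) with $\Xi_n=O_p(1)$, on an event of probability tending to one. Put

$$Z_h(\mathbf s)=\int\hat m^hw\,e^{i\mathbf s^T\mathbf x}\,d(Q_n-Q).$$

Given $\hat m$, this is a centered mean of $n$ independent terms. The Cauchy–Schwarz inequality gives

$$E\{|Z_h(\mathbf s)|^2\mid\hat m\}\le\frac1nE_{\mathbf R}\Big\{\int\hat m^{2h}f\,d\mathbf c\int\frac{w^2}f\,d\mathbf c\Big\}\le\frac Kn(1+\|\hat m\|_2^2).$$

The last step holds because $w/f$ and $\int w(\mathbf c,\mathbf r)d\mathbf c$ are bounded. Hence $\int|Z_h|\omega=O_p(n^{-1/2})$.

For $\chi=\chi^\theta_{a,b}$, we have

$$\hat T_h^\theta(a,b)-T_h^\theta(a,b)=\int\mathcal F(\chi/w)\,Z_h\,d\mathbf s+\int(\hat m^h-m^h)\frac\chi w\,\frac wf\,dP_X.$$

By (A.1), (A.2) and (3), its modulus is at most $[\chi/w]\,O_p(n^{-\gamma})$, with a random factor that does not depend on $\chi$. The choice of $c_{j\kappa}$ then gives

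$$\Delta_n:=\sup_j\sup_{\Theta_j}|\hat D_j-D_j|=O_p(n^{-\gamma}).$$

Let $j_0$ be the smallest $j$ for which $D_j$ has a zero. The finitely many minima with $j<j_0$ are positive, and $\Delta_n\log n\to0$ in probability. Hence $P\{\hat\jmath=j_0\}\to1$. On this event $D_{j_0}(\hat{\mathbf B}_n,\hat{\mathbf A}_n)\le2\Delta_n$, and Proposition 4 gives the rate. Cases (a) and (b) follow from Proposition 2. □

**Proof of Theorem 2.** Write $\nabla\{w^2e^{i\mathbf s^T\mathbf x}\}=w\boldsymbol\psi_{\mathbf s}$, where $\boldsymbol\psi_{\mathbf s}=(2\nabla w+i\mathbf sw)e^{i\mathbf s^T\mathbf x}$. Since $\int|m|w=\int|m|(w/f)dP_X\le\tau^{3/2}$, the function $\boldsymbol\beta$ is continuous and $\|\boldsymbol\beta(\mathbf s)\|\le K(1+\|\mathbf s\|)$.

If $\mathbf B$ satisfies (1) and $\mathbf B^T\mathbf v=\mathbf 0$, integration along lines parallel to $\mathbf v$ gives $\mathbf v^T\boldsymbol\beta\equiv0$. Hence $\mathcal S(\mathbf M)\subseteq\mathcal S(\mathbf B)$.

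Conversely, let $\mathbf M\mathbf v=\mathbf 0$. Then $\mathbf v^T\boldsymbol\beta\equiv0$, and Fourier inversion gives $\int m\,\partial_{\mathbf v}(w^2\phi)=0$ for every Schwartz function $\phi$. Every test function on $\Omega$ has the form $w^2\phi$, so $\partial_{\mathbf v}m=0$ as a distribution on $\Omega$. As $\Omega$ is convex, $m$ agrees almost everywhere with a function of the projection onto $\mathcal S(\mathbf M)$. Thus $\mathcal S(\mathbf M)$ is the CMS.

By (A.1), each coordinate of $\boldsymbol\psi_{\mathbf s}w/f$ has norm at most $K(1+\|\mathbf s\|)^2$ in $\mathcal A_\gamma$. Put $\Delta=\Xi_nn^{-\gamma}$, so that $E\Delta\le Kn^{-\gamma}$. Proposition 3 gives

$$\|\hat{\boldsymbol\beta}(\mathbf s)-\boldsymbol\beta(\mathbf s)\|\le K(1+\|\mathbf s\|)^2\Delta,\qquad\|\hat{\mathbf M}-\mathbf M\|_F\le K(\Delta+\Delta^2).$$

The Davis–Kahan inequality in the form of Yu et al. [20, Theorem 2] states that

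$$\mathrm{dist}(\tilde{\mathcal S}_n,\mathcal S_0)\le2\sqrt2\,\|\hat{\mathbf M}-\mathbf M\|_F/\lambda_{d_0}(\mathbf M).$$

The distance is also bounded, so it is at most $K\Delta$. This proves the first bound. For large $n$, the event $\hat d\ne d_0$ implies $\|\hat{\mathbf M}-\mathbf M\|_F\ge1/\log n$. Markov's inequality for $\Delta$ proves the second bound. □

For Theorem 3, put $\mathbf E_t^T\mathbf x=(x_1+tx_p,x_2,\dots,x_{d_0})^T$. For $|t|,|t'|\le1/2$,

$$|t-t'|\le\mathrm{dist}(\mathcal S(\mathbf E_t),\mathcal S(\mathbf E_{t'}))\le\sqrt2\,|t-t'|.\tag{A.5}$$

Call a law *regular* if it has the following properties:

- $Y\in\{-1,1\}$;
- $f/\varphi$ is smooth, positive, and constant outside a compact set;
- $m(\mathbf x)=g(\mathbf E_t^T\mathbf x)$ with $|t|<1/2$, where $\sup|g|<1/2$ and $g$ has bounded derivatives of every order.

We write TV for total variation distance.

**Lemma 1.** *Let $P$ be regular, and let $\alpha>0$ satisfy $\sup|g|+\alpha<1/2$. There is $K=K(P,\alpha,\gamma)$ with the following property. For all large $n$ and all $0<\delta\le n^{-\gamma}$, there are finitely many regular laws $P_k$ with parameter $t+\delta$ such that*

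$$\sup|g_k-g|\le\alpha,\qquad|w/f_k-w/f|_\gamma\le K\delta n^\gamma,$$

$$\mathrm{TV}(P_k,P)+\|\mathbf M_k-\mathbf M\|_F\le K_p\alpha+K\delta.$$

*Moreover, $\max_k\sup|\log(f_k/f)|\to0$, and the total variation distance between $P^n$ and the average of the $P_k^n$ tends to zero. Both limits are uniform in $\delta$.*

*Proof.* Let $0\le\zeta\le1$ be a smooth, compactly supported function equal to one on the unit ball. Put

$$\zeta_n(\mathbf x)=\zeta(\mathbf x/\log n),\qquad u=x_1+(t+\delta)x_p,$$

$$m^*=g(\mathbf E_{t+\delta}^T\mathbf x),\qquad a=2\zeta_n(m-m^*)/\alpha.$$

Let $k$ run over the $8^n$ numbers $jn^2$ with $j$ an integer and $2\cdot8^n<j\le3\cdot8^n$. Define $P_k$ by

$$m_k=m^*+\alpha\cos ku,\qquad f_k=f(1+a\cos ku)/Z_k,$$

where $Z_k$ is the normalizing constant.

The derivatives of $a$ of orders $0,\dots,p+1$ are bounded by $K\delta(1+\|\mathbf x\|)$, and $w/f$ is a Schwartz function. By (A.2),

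$$\sup|a|\le|a|_\gamma\le K\delta(\log n)^{p+1}\to0,\qquad|aw/f|_\gamma\le K\delta.$$

Integration by parts in $x_1$ gives $|Z_k-1|\le K\delta/n^2$. So $P_k$ is regular for large $n$, and the claims about $g_k$ and $\log(f_k/f)$ hold. The bounds on $\mathrm{TV}(P_k,P)$ and $\mathbf M_k$ follow from

$$|m_k-m|\le\alpha+K\delta\|\mathbf x\|,\qquad\int|f_k-f|\le K\delta.$$

Next, expand

$$w/f_k=Z_k(w/f)\sum_{j\ge0}(-a\cos ku)^j.$$

The function $\cos^jku$ is a convex combination of exponentials whose frequencies have norm at most $2jk$, and $\log k\le Kn$. By (A.1), the term with index $j\ge1$ has norm at most $Kjn^\gamma\delta(2|a|_\gamma)^{j-1}$. Summing over $j$ gives the bound on $w/f_k-w/f$.

Finally, let $L_k=dP_k/dP$, so that $Z_kL_k=(1+a\cos ku)(1+ym_k)/(1+ym)$. The choice of $a$ gives

$$Z_kL_k=1+A_0+A_1\cos ku+A_2\cos2ku,$$

where

$$A_0=\frac{y(1-\zeta_n)(m^*-m)}{1+ym},\quad A_1=\frac{a(1+ym^*)+y\alpha}{1+ym},\quad A_2=\frac{ya\alpha}{2(1+ym)}.$$

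These three functions are bounded and do not depend on $k$. The function $A_0$ vanishes unless $\|\mathbf x\|>\log n$, an event of probability $O(n^{-2})$.

For $k\ne l$, expand $Z_kZ_lL_kL_l$. Apart from the constant $1$ and the terms containing $A_0$, it is a sum of smooth amplitudes times cosines $\cos k'u$ with $|k'|\ge n^2$. After multiplication by the density of $P$, each amplitude has an $x_1$-derivative with $L^1$ norm at most $K$. One integration by parts gives $E_P\{L_kL_l\}\le1+K/n^2$.

For large $n$ we also have $L_k\le4$, so $E_PL_k^2\le4$. The chi-square divergence of the average of the $P_k^n$ from $P^n$ is therefore at most

$$(1+K/n^2)^n-1+4^n/8^n\to0.\qquad\square$$

**Proof of Theorem 3.** Call a regular law *interior* if $|w/f|_\gamma<\tau$ and $\lambda_{d_0}(\mathbf M)>1/\tau$. By the identification argument in the proof of Theorem 2, such a law belongs to $\mathcal P_\gamma(\tau)$ and has CMS $\mathcal S(\mathbf E_t)$. The law $P^{(1)}$ with $f=\varphi$, $t=0$ and $g(\mathbf u)=e^{-\|\mathbf u\|^2}/4$ is interior for large $\tau$.

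(i) Apply Lemma 1 to $P^{(1)}$. Choose first $\alpha$ and then $c'$ so small that, with $\delta=c'n^{-\gamma}$, all $P_k$ are interior. They share one CMS, which by (A.5) is at distance at least $\delta$ from that of $P^{(1)}$. For large $n$, the total variation distance between the mixture and the $n$-fold product of $P^{(1)}$ is at most $1/2$. So under $P^{(1)}$ or under some $P_k$, any estimator has error at least $\delta/2$ with probability at least $1/4$.

(ii) If some interior law has the stated property, we are done. Otherwise we construct interior laws $P^{(j)}$, with subspaces $\mathcal S^{(j)}$, and increasing sample sizes $n_j$.

Given $P^{(j)}$, the event $\mathrm{dist}(\hat{\mathcal S}_n,\mathcal S^{(j)})<n^{-\gamma'}$ has probability above $3/4$ under $P^{(j)}$ for all large $n$. Apply Lemma 1 with a small $\alpha$, a large $n=n_j$ and $\delta=3n_j^{-\gamma'}$. One of the resulting laws gives this event probability at least $1/2$. Call it $P^{(j+1)}$. By (A.5), under $P^{(j+1)}$,

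$$P\{\mathrm{dist}(\hat{\mathcal S}_{n_j},\mathcal S^{(j+1)})\ge2n_j^{-\gamma'}\}\ge1/2.\tag{A.6}$$

Since $\gamma'>\gamma$, we can choose $\alpha$ and then $n_j$ so that step $j$ changes each of the following by less than any prescribed $\varepsilon_j$: the parameter $t$, the functions $g$ and $\log f$ in supremum norm, $w/f$ in $\mathcal A_\gamma$, the matrix $\mathbf M$, and the law in total variation. Choose the $\varepsilon_j$ successively so that their sum is smaller than the slack in each strict inequality satisfied by $P^{(1)}$, and so that

$$\sum_{l>j}\varepsilon_l\le n_j^{-1-\gamma'}/4\quad\text{for all }j.$$

The laws then converge to a law $P^{(\infty)}\in\mathcal P_\gamma(\tau)$, whose CMS is $\mathcal S(\mathbf E_t)$ at the limiting value of $t$. This subspace is within $n_j^{-\gamma'}$ of $\mathcal S^{(j+1)}$. The $n_j$-fold products of $P^{(\infty)}$ and $P^{(j+1)}$ differ by at most $1/4$ in total variation. By (A.6), the asserted inequality holds under $P^{(\infty)}$ at every $n_j$. □

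## REFERENCES

[1] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945.

[2] Bradic, J., Chernozhukov, V., Newey, W. K., and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

[3] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48:1148–1185.

[4] Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics*, 30:455–474.

[5] Dalalyan, A. S., Juditsky, A., and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *Journal of Machine Learning Research*, 9:1647–1678.

[6] Delyon, B. and Portier, F. (2013). On the acceleration of some empirical means with application to nonparametric regression. arXiv:1312.4497.

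[7] Horowitz, J. L. and Härdle, W. (1996). Direct semiparametric estimation of single-index models with discrete covariates. *Journal of the American Statistical Association*, 91:1632–1640.

[8] Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences*, 119:e2108097119.

[9] Koolen, W. M. and van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. In *Conference on Learning Theory*.

[10] Ma, Y. and Zhu, L. (2014). On estimation efficiency of the central mean subspace. *Journal of the Royal Statistical Society: Series B*, 76:885–901.

[11] Newey, W. K. and Ruud, P. A. (2005). Density weighted linear least squares. In *Identification and Inference for Econometric Models*. Cambridge University Press.

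[12] Perdomo, J. C. and Recht, B. (2025). In defense of defensive forecasting. arXiv:2506.11848.

[13] Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *The Annals of Statistics*, 18:925–938.

[14] Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

[15] Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *Journal of the American Statistical Association*, 109:1302–1318.

[16] Sheng, W. and Yin, X. (2016). Sufficient dimension reduction via distance covariance. *Journal of Computational and Graphical Statistics*, 25:91–104.

[17] Tian, Y. (2026). Sufficient dimension reduction via generalized Stein's lemma. arXiv:2608.15121.

[18] Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. In *Artificial Intelligence and Statistics*.

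[19] Xia, Y., Tong, H., Li, W. K., and Zhu, L. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society: Series B*, 64:363–410.

[20] Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323.

[21] Yuan, G., Xu, M., Kpotufe, S., and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

[22] Zeng, P. and Zhu, Y. (2010). An integral transform method for estimating the central mean and central subspaces. *Journal of Multivariate Analysis*, 101:271–290.

[23] Zhang, Y., Liu, J., Wu, Y., and Fang, X. (2019). A martingale-difference-divergence-based estimation of central mean subspace. *Statistics and Its Interface*, 12:489–500.

[24] Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *Journal of the American Statistical Association*, 101:1638–1651.
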